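# A Short Proof of the Error Bounds for Differentially Private Sparse Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang bounded the spectral and Frobenius errors of a differentially private thresholding estimator of a sparse covariance matrix under a moment condition of order $4+\varepsilon$. We give a self-contained proof of their theorem, for the same estimator and the same threshold. It rests on one exponential moment estimate, which treats the sample and the privacy noise together, and on a two-case inequality for real numbers. No concentration theorem is quoted. The argument also lowers the failure probability and removes a nondegeneracy assumption.

**Keywords:** differential privacy; finite moments; sparse covariance matrix; thresholding

**MSC:** 62H12; 60E15

## 1. Introduction

A large covariance matrix can be estimated from few observations when most of its entries are small. The standard method sets the small entries of the sample covariance matrix to zero [1,2].

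When the observations are confidential, Gaussian noise can be added first to obtain differential privacy [3]. Wang and Xu [4] analyzed this procedure for sub-Gaussian data and exactly sparse matrices. Li and Wang [5] modified the threshold and treated $l_q$-sparse matrices under a polynomial moment condition.

This paper gives a short proof of the main result of Li and Wang [5, Theorem 1]. Their threshold turns out to be large enough for a quadratic bound on the exponential function to do all the probabilistic work.

### 1.1. Related Work and Our Contributions

The only earlier proof of the full theorem that we know is the one in [5]. It imports two results of Cai and Liu [6]: a sharp moderate deviation bound for studentized sample covariances, and the uniform consistency of the empirical variances of the products $X_iX_j$. The second result serves to undo the studentization in the first. The proof then bounds the noise separately and divides the thresholding error into six sums.

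Shorter arguments are known in neighboring settings. For sub-Gaussian data, an entrywise concentration inequality is combined with a deterministic thresholding lemma; see Wainwright [7, Section 6.5]. Kumar et al. [8] and Zhang [9] study other private estimators, again for sub-Gaussian data and under exact sparsity. Chen, Xu and Wu [10] treat polynomial moments without privacy by applying a Nagaev inequality to each entry. Their unspecified constants do not cover the threshold prescribed in [5].

The devices used below are classical. Bounding an exponential moment on the event that no summand is large is the method of Fuk and Nagaev [11]. Comparing the thresholding error with the minimum of the true entry and the threshold appears in Cai and Zhou [12] and in [4]. Our treatment of negative eigenvalues follows [10, Section 2.2].

We contribute the following. (i) One direct computation replaces both results imported from [6] and the separate noise estimate. It needs no studentization, no truncation bias, and no appeal to the Bernstein or Fuk–Nagaev inequalities. (ii) One scalar inequality replaces the six sums and gives both norms. (iii) Under the assumptions of [5], the failure probability is at most $2p^{-5/2}$ for large $n$, even at $\eta=2$, where [5] gives $O((\log p)^{-1/2})$. (iv) The same computation covers unbounded data and the local model, and it needs no lower bound on variances.

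### 1.2. Notations

We write $\mathbb E$ for expectation, $\mathbb D$ for variance and $I(\cdot)$ for an indicator. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_1$ the largest absolute column sum. For a vector, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. Throughout, $p\ge2$, $0\le q<1$ and $0^0=0$. As in [5], $\varepsilon$ is a moment exponent and $\epsilon$ is a privacy parameter.

### 1.3. Organization of this Paper

Section 2 gives the assumptions, and Section 3 states the results. Section 4 contains two examples that mark their limits. The proofs are in Appendix A and do not depend on the examples.

## 2. Preliminaries

### 2.1. Sparse Covariance Estimation

Let $\mathbf X_k=(X_{1k},\dots,X_{pk})^T$, $1\le k\le n$, be independent copies of a centered vector $\mathbf X=(X_1,\dots,X_p)^T$ with covariance matrix $\Sigma=(\sigma_{ij})$. The class $\mathcal P(K,\tau_0,s_{n,p},M)$ of [5] is defined by two conditions.

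**Condition (i)** For every $i$,
$$\mathbb E\big|X_i/\sqrt{\sigma_{ii}}\big|^{4+\varepsilon}\le K. \tag{1}$$
In addition, $\|\mathbf X\|_2=1$, $p\le n^\gamma$, and $\mathbb D(X_iX_j)\ge\tau_0\sigma_{ii}\sigma_{jj}$ for all $i,j$.

**Condition (ii)** The matrix $\Sigma$ is positive definite, and
$$\max_j\sum_{i=1}^p|\sigma_{ij}|^q\le s_{n,p},\qquad \max_j\sigma_{jj}\le M.$$

Put $v=K^{2/(4+\varepsilon)}M$. By (1), Condition (ii) and Hölder's inequality,
$$\mathbb E|X_i|^{4+\varepsilon}\le v^{2+\varepsilon/2},\qquad \mathbb E(X_iX_j)^2\le v^2. \tag{2}$$
We also define
$$b=\frac v6\sqrt{\frac n{\log p}},\qquad \beta=\mathbb P\Big\{\max_{i,k}X_{ik}^2>b\Big\}. \tag{3}$$

### 2.2. Differential Privacy: Gaussian Noise

A randomized map $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P\{\mathcal M(x)\in O\}\le e^\epsilon\,\mathbb P\{\mathcal M(x')\in O\}+\delta$ for all measurable $O$ and all datasets $x,x'$ that differ in one record [3]. The algorithms below are functions of
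$$\tilde\Sigma=(\tilde\sigma_{ij})=\frac1n\sum_{k=1}^n\mathbf X_k\mathbf X_k^T+\mathbf N. \tag{4}$$
Here $\mathbf N=(n_{ij})$ is symmetric and independent of the sample, and its entries with $i\le j$ are independent $N(0,\sigma^2)$ variables. The theorems concern accuracy, so privacy enters only through the value of $\sigma$.

## 3. Error Bounds for Two Private Algorithms

### 3.1. Differentially Private Algorithm

**Algorithm 1** (Li and Wang [5]). The inputs are the sample, $\epsilon,\delta\in(0,1)$, $v$ and $\eta\ge2$.

1. Form (4) with $\sigma^2=4\log(1.25/\delta)/(n\epsilon)^2$.
2. Set $\tilde\Sigma^\tau=\big(\tilde\sigma_{ij}I(|\tilde\sigma_{ij}|>\lambda)\big)$, where
$$\lambda=\frac{4\sqrt2}{3}\,\eta v\sqrt{\frac{\log p}{n}}+4\sigma\sqrt{\log p}. \tag{5}$$
3. Replace the negative eigenvalues of $\tilde\Sigma^\tau$ by zero and return the resulting matrix $\tilde\Sigma^\tau_+$.

**Theorem 1.** *Assume (1) and Condition (ii). With probability at least $1-2p^{-5/2}-\beta$, the output of Algorithm 1 satisfies both*
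$$\|\tilde\Sigma_+^\tau-\Sigma\|_2\le18\,s_{n,p}\,\lambda^{1-q},\qquad \frac1{\sqrt p}\|\tilde\Sigma_+^\tau-\Sigma\|_F\le18\sqrt{s_{n,p}}\,\lambda^{1-q/2}. \tag{6}$$
*Moreover:*

*(a) if $\|\mathbf X\|_2\le1$, $p\le n^\gamma$ and $n\ge n_0:=(36\gamma/v^2)^2$, then $\beta=0$;*

*(b) in all cases, $\beta\le p\,n^{-\varepsilon/4}(36\log p)^{1+\varepsilon/4}$.*

To state this in the form used in [5], put
$$r_{n,p}=\sqrt{\frac{\log p}{n}}+\sqrt{\frac{\log\delta^{-1}\log p}{n^2\epsilon^2}},\qquad c_1=\frac{\log(1.25/\delta)}{\log\delta^{-1}},\qquad C_0=\max\Big\{\frac{4\sqrt2}3\eta v,\ 8\sqrt{c_1}\Big\}.$$

**Corollary 1** ([5, Theorem 1]). *Let $\eta\ge2$ and $\varepsilon>0$. For every distribution in $\mathcal P(K,\tau_0,s_{n,p},M)$, the bounds*
$$\text{(i)}\quad\|\tilde\Sigma_+^\tau-\Sigma\|_2\le18C_0^{1-q}\,s_{n,p}\,r_{n,p}^{1-q},$$
$$\text{(ii)}\quad\frac1{\sqrt p}\|\tilde\Sigma_+^\tau-\Sigma\|_F\le18C_0^{1-q/2}\sqrt{s_{n,p}}\,r_{n,p}^{1-q/2}$$
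*hold together outside an event of probability at most*
$$2p^{-5/2}+(n_0/n)^\varepsilon=O\big((\log p)^{-1/2}p^{-\eta+2}+n^{-\varepsilon}+p^{-5/2}\big). \tag{7}$$

**Remark 1.** The constant $c_1$ also enters the original proof, in [5, (A15)]. It is at most $2$ for $\delta\le4/5$, and it stays bounded whenever $\delta$ stays away from $1$. The constants in Corollary 1 can then be chosen to depend only on $q,\eta,K,M,\varepsilon$. Example 1 shows that no constant in (i) works uniformly as $\delta\to1$. Theorem 1 itself is uniform in $\delta\in(0,1)$.

**Remark 2.** Although Condition (i) includes $\|\mathbf X\|_2=1$, the discussion in [5] also addresses unbounded, heavy-tailed data, with $\varepsilon$ an unspecified function of $\gamma$. Part (b) covers this case whenever $p\le n^\gamma$.

If $\varepsilon>14\gamma$, then $\beta\le p^{1-\varepsilon/(4\gamma)}(36\log p)^{1+\varepsilon/4}=O(p^{-5/2})$. Thus (i) and (ii) hold without any norm condition, and the failure probability has the order shown in (7).

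More generally, let $\varepsilon=4\gamma+\varepsilon'$ with $\varepsilon'>0$. This is the moment assumption (C2) of [6], on which the proof in [5] relies. Then $\beta=O\big(n^{-\varepsilon'/4}(\log n)^{1+\varepsilon/4}\big)$, which improves the term $n^{-\varepsilon'/8}$ in [6, Theorem 1(ii)]. Neither bound on $\beta$ depends on $K$ or $M$.

### 3.2. Locally Differentially Private Algorithm

In the local model, each user perturbs their own record before sending it.

**Algorithm 2.** User $k$ reports $\mathbf X_k\mathbf X_k^T+\mathbf R^k$. The matrices $\mathbf R^k$ are independent noise matrices as in Section 2.2, with entry variance $\sigma_2^2=2\log(1.25/\delta)/\epsilon^2$. The server averages the reports, applies Steps 2 and 3 of Algorithm 1 with $\sigma=\sigma_2/\sqrt n$, and returns $\check\Sigma_+^\tau$.

**Theorem 2.** *Theorem 1 also holds for $\check\Sigma_+^\tau$, and in this case*
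$$\lambda\le(5\eta v+6)\sqrt{\frac{\log(1.25/\delta)\log p}{n\epsilon^2}}.$$

**Remark 3.** These are the rates of [5, Theorem 2]. The local threshold printed there contains $4\sigma_2\sqrt{\log p}$, without the factor $n^{-1/2}$ that appears in [4]. We have restored this factor, and Example 1 shows that the printed threshold fails.

## 4. Examples

**Example 1.** Let $U$ be uniform on $[0,1]$, and let $\xi_1,\dots,\xi_p$ be independent uniform signs, independent of $U$. Set
$$X_1=\xi_1\sqrt U,\qquad X_i=\xi_i\sqrt{(1-U)/(p-1)}\quad(i\ge2).$$
Then $\|\mathbf X\|_2=1$, and $\Sigma$ is diagonal with $\|\Sigma\|_2=1/2$. The standardized coordinates are bounded by $\sqrt2$, and their products have variance $1/3$, $2/3$ or $4/3$. For $p=n$, both conditions therefore hold with $\gamma=1$, $K=2^{2+\varepsilon/2}$, $\tau_0=1/3$, $M=1/2$, $q=0$ and $s_{n,p}=1$.

Consider either Algorithm 1 with $\epsilon=1/n$ and $\delta=e^{-1/n}$, or the local algorithm with fixed $\epsilon,\delta$ and the threshold printed in [5]. In both cases (A1) holds and $\lambda\to\infty$. By Lemma A1 and Theorem 1(a), with probability tending to one,
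$$\max_{i,j}|\tilde\sigma_{ij}|\le\tfrac12+0.9\lambda\le\lambda.$$
The output is then zero and its spectral error is $1/2$. However, $r_{n,p}\to0$ in the first case, and the rate of [5, Theorem 2] tends to zero in the second.

**Example 2.** Heavy tails are known to spoil the sample covariance matrix [13]. Here we check that, without a norm condition, the failure probability allowed by Theorem 1(b) is attained up to logarithms.

Fix $\epsilon,\delta$ and let $n$ be large. Put $p=\lfloor n^\gamma\rfloor$, $B=\sqrt n\log n$ and $\pi=B^{-2-\varepsilon/2}$. Take independent coordinates, each equal to $\sqrt B$ or $-\sqrt B$ with probability $\pi/2$ apiece, and standard normal otherwise. Then $\sigma_{ii}=1+\pi(B-1)\in[1,2]$. Both (1) and Condition (ii) hold with fixed $K$ and $M$, $q=0$ and $s_{n,p}=1$.

For each $i$, exactly one of $X_{i1}^2,\dots,X_{in}^2$ equals $B$ with probability $n\pi(1-\pi)^{n-1}\ge n\pi/2$. Given this event, $\tilde\sigma_{ii}-\sigma_{ii}$ has mean $(B-1)(1/n-\pi)\sim B/n$ and variance $O(1/n)$. By Chebyshev's inequality, it exceeds $B/(2n)$ with conditional probability at least $1/2$.

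Such an entry survives thresholding, since it exceeds $1>\lambda$. Step 3 cannot decrease a diagonal entry. Independence in $i$ therefore gives
$$\mathbb P\Big\{\|\tilde\Sigma_+^\tau-\Sigma\|_2>\frac{\log n}{2\sqrt n}\Big\}\ge1-\exp\Big(-\tfrac14\,p\,n^{-\varepsilon/4}(\log n)^{-2-\varepsilon/2}\Big).$$
Since $\lambda=o(n^{-1/2}\log n)$, the spectral bound in (6) fails on this event. For $\varepsilon<4\gamma$, it fails with probability tending to one.

## 5. Discussion

The sharp studentized estimates of [6] were designed for thresholds estimated from the data. The threshold (5) is deterministic and leaves room in its constant, so an elementary estimate suffices. The price is the numerical factor $18$ in (6), where the spectral argument of [5] gives $2(4^q+9/2)$. We have not optimized this factor, and we do not address minimax lower bounds.

## Appendix A

All the concentration that we need is contained in one lemma.

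**Lemma A1.** *Assume (2), let $\tilde\Sigma$ be given by (4), and let $\lambda>0$ satisfy*
$$\lambda^2\ge14\,(v^2/n+\sigma^2)\log p. \tag{A1}$$
*Then the event $E=\{\max_{i,j}|\tilde\sigma_{ij}-\sigma_{ij}|\le0.9\lambda\}$ has probability at least $1-2p^{-5/2}-\beta$.*

**Proof.** For every real $x$,
$$e^x\,I(|x|\le\tfrac12)\le1+x+\tfrac35x^2. \tag{A2}$$
Indeed, the right side is always positive, and for $|x|\le\frac12$ the exponential series gives $e^x-1-x\le\frac{x^2}2\sum_{m\ge0}6^{-m}=\frac35x^2$.

Put $t=10\log p/\lambda$ and $A=\{\max_{i,k}X_{ik}^2\le b\}$. By (A1) and (3),
$$t^2(v^2/n+\sigma^2)\le7.5\log p,\qquad tb/n\le\sqrt{7.5}/6<\tfrac12. \tag{A3}$$
Fix $i$, $j$ and a sign, and let $Z_k=\pm tX_{ik}X_{jk}/n$. By (A2), (2) and $1+x\le e^x$,
$$\mathbb E\big[e^{Z_k}I(|Z_k|\le\tfrac12)\big]\le\exp\Big(\pm\frac{t\sigma_{ij}}n+\frac{3t^2v^2}{5n^2}\Big).$$
On $A$, every $|Z_k|$ is at most $\frac12$ by (A3). Independence and $\mathbb Ee^{\pm tn_{ij}}=e^{t^2\sigma^2/2}$ now give
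$$\mathbb E\big[e^{\pm t(\tilde\sigma_{ij}-\sigma_{ij})}I(A)\big]\le\exp\Big(\frac{3t^2v^2}{5n}+\frac{t^2\sigma^2}2\Big)\le p^{9/2},$$
where the last step uses (A3). Since $e^{0.9t\lambda}=p^9$, Markov's inequality yields
$$\mathbb P\big(A\cap\{\pm(\tilde\sigma_{ij}-\sigma_{ij})>0.9\lambda\}\big)\le p^{-9/2}.$$
Sum over the $2p^2$ choices of indices and sign, and add $\mathbb P(A^c)=\beta$. $\square$

**Proof of Theorem 1.** The threshold (5) satisfies (A1), because $(4\sqrt2\eta/3)^2\ge128/9>14$ and $4^2>14$. It is therefore enough to prove (6) on $E$.

*Thresholding.* Write $\mathbf D=(d_{ij})=\tilde\Sigma^\tau-\Sigma$. If $|\tilde\sigma_{ij}|\le\lambda$, then $|d_{ij}|=|\sigma_{ij}|\le1.9\lambda$. Otherwise $|d_{ij}|\le0.9\lambda$ and $|\sigma_{ij}|>0.1\lambda$. In both cases,
$$|d_{ij}|\le9\min\{|\sigma_{ij}|,\lambda\}.$$
For $m=1,2$ and every $j$, it follows that
$$\sum_i|d_{ij}|^m\le9^m\lambda^{m-q}\sum_i|\sigma_{ij}|^q\le9^ms_{n,p}\lambda^{m-q}.$$
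Every eigenvalue of the symmetric matrix $\mathbf D$ has modulus at most $\|\mathbf D\|_1$, since $\|\mathbf Du\|_1\le\|\mathbf D\|_1\|u\|_1$. Hence
$$\|\mathbf D\|_2\le9s_{n,p}\lambda^{1-q},\qquad\|\mathbf D\|_F^2\le81\,p\,s_{n,p}\lambda^{2-q}. \tag{A4}$$

*Removing negative eigenvalues.* Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\tilde\Sigma^\tau$, with eigenvalues $\mu_i$. Since $u_i^T\Sigma u_i\ge0$,
$$-\mu_i\le-u_i^T\mathbf Du_i\le\|\mathbf Du_i\|_2.$$
Thus the eigenvalues $\max\{-\mu_i,0\}$ of $\tilde\Sigma^\tau_+-\tilde\Sigma^\tau$ are at most $\|\mathbf Du_i\|_2$. Taking the maximum, or the sum of squares, shows that $\|\tilde\Sigma^\tau_+-\tilde\Sigma^\tau\|\le\|\mathbf D\|$ in both norms. The triangle inequality and (A4) give (6).

*The bounds on $\beta$.* In (a), we have $36\log p\le36\gamma\sqrt n\le v^2n$, so $b\ge1\ge X_{ik}^2$. For (b), a union bound, Markov's inequality and (2) give
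$$\beta\le np\,(v/b)^{2+\varepsilon/2}=p\,n^{-\varepsilon/4}(36\log p)^{1+\varepsilon/4}.\qquad\square$$

**Proof of Corollary 1.** We have $\lambda\le C_0r_{n,p}$. Also $\beta\le(n_0/n)^\varepsilon$, by part (a) if $n\ge n_0$ and trivially otherwise. $\square$

**Proof of Theorem 2.** The average of the reports has the form (4) with $\sigma=\sigma_2/\sqrt n$, and the proof of Theorem 1 did not use the value of $\sigma$. The bound on $\lambda$ follows from (5) and $\log(1.25/\delta)/\epsilon^2>1/5$. $\square$
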